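# Designing the Game to Solve: Sharp Norm Thresholds for Payoff Manipulation in Normal-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study normal-form Stackelberg games with at most $N$ actions per player and payoffs in $[0,1]$. The defender commits to a mixed strategy and may also change the entries of the attacker's payoff matrix within an $L^p$-norm budget. We show that (i) for $p=1$ and $p=\infty$, linear programming solves the problem; (ii) for $1<p\le2$ and any constants $0<B<B'<1$, it is NP-hard to tell whether budget $B$ yields utility 1 or even budget $B'$ yields utility 0; (iii) for $2<p<\infty$, with constant additive slack in budget and utility, time $\exp(O((\log N)^{(2p-2)/(p-2)}))$ suffices, and this exponent is optimal under the Exponential Time Hypothesis. The same threshold and exponent govern, unconditionally, the number of best-response queries needed against an unknown attacker. Without commitment the threshold moves. For a fixed number $r$ of players and a small constant budget for each, finding a manipulated game together with an exact Nash equilibrium is PPAD-hard for $p\le 2r$ and takes quasi-polynomial time for $p>2r$.

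## 1 Introduction

Stackelberg games guide the scheduling of checkpoints, air marshals and ranger patrols. Most of their theory takes the attacker's incentives as fixed. Shi et al. [2018] pointed out that a defender can often change these incentives, for instance by setting fines. They asked her to choose the payoffs and her strategy together, under an $L^p$-norm budget on the change. In games where each target has one reward and one penalty, they gave exact polynomial algorithms for $p=0$ and $p=\infty$, and approximation methods for $p=1$.

Their work raises a general question: how does the norm of the budget determine the difficulty of designing a game? We answer it for normal-form games, where every entry of the attacker's matrix is a design parameter. Such games arise, for example, when each patrol route crosses each smuggling route at its own checkpoint, with its own fine.

We normalize payoffs to $[0,1]$. A budget of 1 then buys the defender her favorite outcome, so only budgets below 1 matter. Let $N$ bound the number of actions of each player, and put
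$$\phi(p)=\frac{2p-2}{p-2}\qquad(2<p<\infty).$$
We obtain the following results.

**The cases $p=1$ and $p=\infty$**: An optimal design can be computed exactly by linear programming.

**The case $1<p\le2$**: The problem is *inapproximable over the whole range of budgets*. Even if budget $0.01$ suffices for utility 1, it is NP-hard to obtain any positive utility with budget $0.99$. Any two constants in $(0,1)$ can play these roles.

**The case $2<p<\infty$**: With constant additive slack in both budget and utility, the problem can be solved in time $\exp(O((\log N)^{\phi(p)}))$. Under the Exponential Time Hypothesis (ETH), *the exponent $\phi(p)$ is optimal for every such $p$*. It decreases from $\infty$ to 2 as $p$ grows. With no slack, and the budget part of the input, the problem is NP-hard.

**Unknown attacker**: Our algorithm needs only best-response queries that respect the budget, up to the same slack. Thus, for $2<p<\infty$, any positive constant budget reduces the cost of learning a near-optimal commitment from exponential to quasi-polynomial. The exponent $\phi(p)$ is again optimal, now unconditionally. For $p\le2$, no constant budget below 1 avoids a number of queries exponential in the number of defender actions.

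**No commitment**: Suppose a fixed number $r$ of players move simultaneously, and we may change each player's payoffs within a constant budget $B$. Finding a manipulation and an exact Nash equilibrium of the resulting game takes quasi-polynomial time for $p>2r$. It is PPAD-hard for $p\le2r$ and $B\le1/20$. For two players the threshold is $p=4$.

One calculation predicts all these thresholds. Replacing a mixed strategy by $k$ samples distorts payoffs by about $\sqrt{(\log N)/k}$. If $r$ players randomize, the designer can repair the distortion by changing $k^r$ entries, at cost about $k^{r/p}\sqrt{(\log N)/k}$. This tends to zero as $k$ grows exactly when $p>2r$. In a Stackelberg game only the defender randomizes, so $r=1$. Most of our work goes into showing that no method improves on this calculation, including at the critical values of $p$.

## 2 Preliminaries and Related Work

The defender has $m$ actions and the attacker has $n$. Their payoff matrices are rational $A,F\in[0,1]^{m\times n}$, and $N=\max\{m,n\}\ge2$. We fix a rational $p\ge1$, or $p=\infty$, and define $q$ by $1/p+1/q=1$.

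A *design* $(x,\Delta,j)$ consists of a defender mixed strategy $x$, a manipulation $\Delta\in\mathbb R^{m\times n}$, and an action $j$ maximizing $((F+\Delta)^\top x)_j$. Its *cost* is the entrywise norm $\|\Delta\|_p$, and its *value* is $(A^\top x)_j$. Manipulated payoffs may leave $[0,1]$. Let $\mathrm{OPT}_p(B)$ be the largest value of a design of cost at most $B$. Then $\mathrm{OPT}_p(0)$ is the Strong Stackelberg Equilibrium value. A *query* submits $(x,\Delta)$ and returns a best response. A strategy is *$k$-uniform* if its probabilities are multiples of $1/k$. Running times omit a polynomial factor in the input length.

We use two known hardness results. The first concerns Label Cover. An instance is a bipartite graph on $U\cup V$ with a map between labels on each edge $(u,v)$. The edge is satisfied if its map sends the label of $u$ to that of $v$. The value is the largest fraction of edges that can be satisfied.

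**Fact 1** ([Moshkovitz and Raz, 2010]; see also [Manurangsi and Rubinstein, 2017, Theorem 10]). *For each constant $\delta>0$, a polynomial-time reduction maps a 3SAT formula with $\ell$ clauses to a bi-regular Label Cover instance with size $\ell^{1+o(1)}$ and constant alphabet. Its value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.*

ETH rules out deciding such formulas in time $2^{o(\ell)}$ [Impagliazzo et al., 2001].

**Fact 2** ([Chen et al., 2009]). *In $n\times n$ games with payoffs in $[0,1]$, it is PPAD-hard to find mixed strategies from which neither player can gain more than $1/n$.*

Besides [Shi et al., 2018], payoff design appears in audit games, where the defender sets punishments [Blocki et al., 2015], and in security games with several attack resources [Clanin and Bhattacharya, 2022]. These models have a constant number of parameters per target. Our lower bounds use the freedom of a general matrix and do not apply to them. In normal-form games, Sauerberg and Oesterheld [2024] let the leader commit to transfers and charge her the expected payment, which gives linear programs for two players. A norm budget instead charges for the change itself, however rarely the changed entry is played.

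Without manipulation, an optimal commitment is easy to compute [Conitzer and Sandholm, 2006]. It can be learned with polynomially many queries in security games [Blum et al., 2014], but requires exponentially many in general [Peng et al., 2019]. We determine for which finite $p$ a budget removes this barrier.

Our upper bounds use the sampling method of Althöfer [1994] and Lipton et al. [2003]. Conditional lower bounds of the form $N^{(\log N)^{1-o(1)}}$ are known for free games and approximate equilibria [Aaronson et al., 2014; Braverman et al., 2015; Rubinstein, 2016], and Golowich [2026] studies their dependence on the accuracy. We borrow from this line the grouping of variables into blocks. Using a norm to reward concentrated label distributions is also a known device [Guruswami et al., 2016]. The partition argument in Lemma 2 is adapted from Montgomery-Smith [1990].

The work closest to our Nash result is that of Boodaghians et al. [2020], who prove PPAD-hardness under random noise of constant magnitude. We follow their plan of replicating actions and adding a zero-sum game that forces strategies to spread out. Their perturbation is drawn at random. Ours is chosen by the solver, and we use an explicit gadget that withstands every such choice up to the critical exponent.

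## 3 Optimizing Payoff with an $L^p$-norm Budget

A manipulation affects the attacker only through the *shift* $d=\Delta^\top x$ in his expected payoffs. We begin with the price of a shift.

**Lemma 1.** *For a mixed strategy $x$ and $d\in\mathbb R^n$, the least cost of a manipulation with $\Delta^\top x=d$ is $\|d\|_p/\|x\|_q$. If $x$ uses at most $k$ actions, then $\|x\|_q\ge k^{-1/p}$, with equality when $x$ is uniform on $k$ actions.*

*Proof.* Hölder's inequality on each column gives $\|d\|_p\le\|\Delta\|_p\|x\|_q$. Equality holds for $\Delta=yd^\top$, where $y^\top x=1$ and $\|y\|_p=1/\|x\|_q$. The second claim follows from $1=\|x\|_1\le k^{1/p}\|x\|_q$. ∎

A budget therefore goes further when the defender's strategy is concentrated. At the two extreme norms this effect is easy to handle.

**Proposition 1.** *For $p\in\{1,\infty\}$, an optimal design can be computed in polynomial time.*

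*Proof.* Let $v=F^\top x$. For $p=1$, Lemma 1 shows that $j$ can be made a best response within budget $B$ exactly when $v_{j'}-v_j\le B\max_i x_i$ for all $j'$. We solve one linear program for each pair $(i,j)$. For $p=\infty$ the condition is $v_{j'}-v_j\le2B$, and we solve one for each $j$. ∎

### 3.1 A Quasi-Polynomial Algorithm for $2<p<\infty$

Algorithm 1 enumerates sparse strategies. For each desired response, it raises that response's payoff and then lowers whichever other action the attacker picks, until he picks the desired one.

> **Algorithm 1: Sample and repair**
>
> Input: $A$, budget $B$, slack $\gamma$, and query access to the attacker.
>
> 1. Set $k=\lceil(288\gamma^{-2}\ln(4N+4))^{p/(p-2)}\rceil$ and $\xi=\gamma/(4nk)$.
> 2. For each $k$-uniform $x$, each action $j$, and each multiple $a\in(0,3]$ of $\xi$:
>    - Set $d_j=a$ and all other coordinates of $d$ to 0.
>    - While $\|d\|_p\le(B+3\gamma/4)\|x\|_q$, query $x$ with the cheapest manipulation producing $d$. If the response is $j$, record the design and leave the while loop. Otherwise lower the response's coordinate of $d$ by $\xi$.
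> 3. Return a recorded design of largest value.

**Theorem 1.** *Fix $2<p<\infty$. For $B\in[0,1)$ and $\gamma\in(0,1)$, Algorithm 1 returns a design of cost at most $B+\gamma$ and value at least $\mathrm{OPT}_p(B)-\gamma$ in time*
$$N^{O\left((\gamma^{-2}\log N)^{p/(p-2)}\right)}.$$
*For constant $\gamma$, this is $\exp(O((\log N)^{\phi(p)}))$. The algorithm accesses $F$ only through queries of cost at most $B+\gamma$, and the attacker may break ties arbitrarily.*

*Proof sketch.* Sample $k$ actions from an optimal design. The sampling error can be repaired on $k$ entries at cost $\gamma/4$. The inner loop never overshoots the repaired shift by more than $\xi$ in any coordinate. Full proofs of all sketched statements are in Appendix A. ∎

### 3.2 Games That Force the Defender to Spread Out

For the lower bounds, we build games in which the attacker punishes concentration more than the budget rewards it. Fix an integer $L\ge1$. For a vector $v$, let $\mathrm{tail}(v)$ be its Euclidean norm after deleting the $L$ coordinates of largest absolute value.

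**Lemma 2.** *For every $D$ there is a family $S_D\subseteq\{-1,1\}^D$, closed under negation and of size at most $(4D^2)^L$, such that*
$$\mathrm{tail}(v)\le\sqrt{2/L}\,\max_{s\in S_D}\langle s,v\rangle\qquad\text{for all }v\in\mathbb R^D.$$
*It can be constructed in time polynomial in $(4D^2)^L$.*

*Proof sketch.* Cut the coordinates into $L$ intervals in every possible way, and place a signed Hadamard row on each interval. ∎

Fix $1<p<\infty$ and rationals $0<\kappa\le1/8$, $0<\lambda\le\kappa^2/2$ and $0<\beta\le1-4\kappa$. Put $\sigma=\max\{0,\frac12-\frac1p\}$. Call a pair of positive integers $(k,L)$ *admissible* if
$$\beta k^\sigma\le\lambda\sqrt L,\qquad L\le\lambda k^{1-1/p},\qquad k^{-1/p}\le\kappa.\tag{1}$$

The defender's actions are pairs $(i,a)$ of a *block* $i\in[k]$ and a *label* $a\in\Sigma$. For a mixed strategy $x$, put
$$z_i=\sum_a x_{i,a},\qquad w_i=z_i-1/k,\qquad \mu_i(a)=x_{i,a}/z_i.$$
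If $z_i=0$, let $\mu_i$ be any distribution on $\Sigma$.

The attacker has two kinds of actions.

- The *decoy* gives the defender 1 and the attacker $2\kappa-g(x)$. Here $g$ is an affine function of $x$ with values in $[0,2\kappa]$, to be chosen later.
- A *test* is an affine function $f$ of $x$ with values in $[-2\kappa,1-2\kappa]$. It is represented by $R=\lceil\kappa^{-p}\rceil$ identical actions, each giving the defender 0 and the attacker $2\kappa+f(x)$.

An affine function on the simplex is specified by its values at pure strategies. So these actions define matrices with entries in $[0,1]$. We always include the tests
$$(1-2\kappa)\sum_{i\in I}w_i\quad(I\subseteq[k],\ |I|=L),\qquad\qquad\kappa\langle s,w\rangle\quad(s\in S_k).\tag{2}$$
They have the required range, since $L/k\le\kappa\le1/8$.

**Lemma 3.** *Let $(k,L)$ be admissible, and let the game contain the tests (2) and possibly others. Suppose the decoy is a best response to $x$ under a manipulation of cost at most $(1-\kappa)\beta$. Let $h\ge0$ be the largest value of a test at $x$, and put $\nu=(\frac1k\sum_i\|\mu_i\|_q^q)^{1/q}\le1$. Then:*

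*(a) $\kappa h+g(x)\le\beta k^{-1/p}(\lambda+\nu)$.*

*(b) Suppose $v\in\mathbb R^D$ satisfies $\kappa\langle s,v\rangle\le h$ for all $s\in S_D$. For every $\tau>0$, at most $\big(\lambda+\frac{8\lambda^2}{\kappa^4\tau^2}\big)k$ coordinates of $v$ exceed $\tau/k$ in absolute value.*

*Proof sketch.* The budget must pay for the gap $h+g(x)$, and it can pay at most $\beta\|x\|_q$. Unequal block masses increase $h$ by more than they increase $\beta\|x\|_q$. Thus the only useful concentration is inside the blocks, and $\nu$ measures it. ∎

### 3.3 Matching Hardness for $1<p<\infty$

An *agreement system* is a regular bipartite multigraph on $k$ vertices, with label set $\Sigma$ and a further finite set $\Gamma$. Each edge $e=\{i,i'\}$ carries two maps $\pi_{e,i},\pi_{e,i'}:\Sigma\to\Gamma$. A labeling satisfies $e$ if the labels of its endpoints have the same image. The value of the system is the largest fraction of edges that can be satisfied.

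**Lemma 4.** *Fix $\delta>0$. From a 3SAT formula with $\ell$ clauses one can compute an integer $M$, with $\ell\le M\le\ell^{1+o(1)}$, that has the following property. For each integer $1\le b\le\delta M/2$, one can construct in time $2^{O(b)}\mathrm{poly}(\ell)$ an agreement system with $k=2\lceil M/b\rceil$ vertices, $\mathrm{poly}(\ell)$ edges, $|\Sigma|=2^{O(b)}$ and $|\Gamma|=O(1)$. Its value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.*

*Proof sketch.* Compare labels across paths of length two in Fact 1, and merge vertices in groups of $b$. ∎

We identify the vertices of such a system with the defender's blocks. By König's theorem, its edges split into perfect matchings, which can be found in polynomial time. For each matching $\mathcal M$, define a vector indexed by edges $e=\{i,i'\}\in\mathcal M$, with $i$ on the left, and by $c\in\Gamma$:
$$v^{\mathcal M}_{e,c}=\sum_{a:\,\pi_{e,i}(a)=c}x_{i,a}\;-\sum_{a:\,\pi_{e,i'}(a)=c}x_{i',a}.$$
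We add the tests
$$\kappa\langle s,v^{\mathcal M}\rangle\qquad(s\in S_{k|\Gamma|/2}).\tag{3}$$
They take values in $[-\kappa,\kappa]$, because each pure strategy contributes to exactly one coordinate of $v^{\mathcal M}$. Finally, we fix $0<\rho\le1/2$ and let $g$ be a rational constant in $[\rho\beta k^{-1/p},\,2\rho\beta k^{-1/p}]$.

If the system has $E$ edges, the resulting game has
$$N\le(|\Sigma|+E)\,(k|\Gamma|)^{O(L)},\tag{4}$$
and it can be written down in time polynomial in this bound.

**Proposition 2.** *There are $\lambda,\delta>0$, depending only on $p,\kappa,\rho$, such that the following holds for every $\beta$ and every admissible $(k,L)$. If the system has value 1, then $\mathrm{OPT}_p(2\rho\beta)=1$. If it has value at most $\delta$, then $\mathrm{OPT}_p((1-\kappa)\beta)=0$.*

*Proof sketch.* A satisfying labeling gives a strategy that passes every test and is concentrated enough to pay for $g$. Conversely, Lemma 3(a) forces many blocks to have a likely label, and Lemma 3(b) makes most adjacent blocks consistent. Sampling labels from the $\mu_i$ then satisfies a constant fraction of the edges. ∎

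We can now prove our main lower bound.

**Theorem 2.** *Fix $1<p<\infty$ and constants $0<B<B'<1$. Consider the problem of distinguishing $\mathrm{OPT}_p(B)=1$ from $\mathrm{OPT}_p(B')=0$.*

1. *If $p\le2$, the problem is NP-hard.*
2. *If $p>2$ and ETH holds, it cannot be solved in time $\exp((\log N)^{\phi(p)-\eta})$ for any constant $\eta>0$.*

*If instead $B$ is part of the input and $B'=CB$ for a constant $C>1$, the problem is NP-hard for every $1<p<\infty$.*

*Proof.* Choose $\kappa$ with $(1-\kappa)(1-4\kappa)\ge B'$, and set $\beta=1-4\kappa$ and $\rho=B/2$. Take $\lambda,\delta$ from Proposition 2 and apply Lemma 4. It remains to choose $b$ and $L$.

For $p\le2$, take $b=1$ and $L=\lceil\lambda^{-2}\rceil$. As $\sigma=0$ and $p>1$, conditions (1) hold for large $k$. By (4), the game has polynomial size.

For $p>2$, take $b=\lceil M^{1/\phi(p)}\rceil$, so that $k=\Theta(M^{p/(2p-2)})$. Set
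$$L=\lceil\lambda^{-2}k^{1-2/p}\rceil=\Theta(M^{1/\phi(p)}).$$
The first condition in (1) holds by this choice, and the others hold for large $k$. By (4),
$$\log N=O(M^{1/\phi(p)}\log\ell)\le\ell^{1/\phi(p)+o(1)}.$$
The construction takes time $2^{o(\ell)}$. An algorithm with the stated running time would therefore decide the formula in time $2^{o(\ell)}$.

For the last claim, take $\kappa=1/8$, $\rho=1/(4C)$, $b=L=1$ and $\beta=\lambda/k$. Conditions (1) hold for large $k$, and the game has polynomial size. The budget $B=2\rho\beta$ satisfies $CB\le(1-\kappa)\beta$. ∎

For $p>2$ and constant budgets, Theorem 1 with $\gamma=B'-B$ solves this distinguishing problem. Hence $\phi(p)$ is the exact exponent under ETH. The last claim of Theorem 2 shows that the slack cannot be dropped from Theorem 1 unless NP has quasi-polynomial algorithms.

## 4 Optimizing Payoff in Other Settings

We next drop two assumptions in turn: that the attacker's payoffs are known, and that he observes the defender's strategy.

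### 4.1 Unknown Attacker

Theorem 1 already covers a defender who does not know $F$. The games of Section 3.2 show that its query bound has the right exponent, even for a much weaker goal.

**Theorem 3.** *Fix $1\le p<\infty$ and $B'<1$. Consider randomized algorithms that know $A$ and make queries of cost at most $B'$. Suppose that, whenever $\mathrm{OPT}_p(0)=1$, the algorithm outputs with probability at least $1/2$ a design of cost at most $B'$ and positive value. Then, on an infinite family of games, its worst-case number of queries is*

1. *$2^{\Omega(m)}$, with $n=\mathrm{poly}(m)$, if $p\le2$;*
2. *$\exp\big(\Omega((\log N/\log\log N)^{\phi(p)})\big)$ if $p>2$.*

*Proof sketch.* Hide one label in each block, and let the decoy penalize all other labels. By Lemma 3, a query elicits the decoy only if it guesses half of the hidden labels. Otherwise its answer does not depend on them. ∎

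### 4.2 No Commitment

Now fix $r\ge2$ players who move simultaneously. Each has at most $N$ actions and payoffs in $[0,1]$. A *Nash design of cost $B$* consists of a manipulation $\Delta_t$ of each player $t$'s payoff table, with $\|\Delta_t\|_p\le B$, and an exact Nash equilibrium of the manipulated game. We ask for any such design.

**Theorem 4.** *Fix $r\ge2$.*

1. *If $2r<p<\infty$ and $0<B<1$, a Nash design of cost $B$ can be found in time $N^{O((B^{-2}\log N)^{p/(p-2r)})}$.*
2. *If $1\le p\le2r$ and $0<B\le1/20$, finding one is PPAD-hard.*

*Proof.* **Part 1.** Set
$$k=\lceil(8rB^{-2}\ln(4rN))^{p/(p-2r)}\rceil,\qquad\varepsilon=\sqrt{r\ln(4rN)/(2k)}.$$
Then $2\varepsilon k^{r/p}\le B/2$. Replace each strategy in an exact equilibrium by the empirical distribution of $k$ independent samples.

The payoff of a fixed action against the sampled strategies has the correct mean. It changes by at most $1/k$ when one of the $(r-1)k$ opposing samples changes. By McDiarmid's inequality, it deviates by more than $\varepsilon$ with probability at most $2/(4rN)$. A union bound gives a $k$-uniform profile in which every supported action is within $2\varepsilon$ of a best response.

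For each player and each supported action, add that action's shortfall to all entries where he plays it and the others play supported actions. The profile becomes an exact equilibrium. Each player has at most $k^r$ changed entries, at total cost at most $2\varepsilon k^{r/p}\le B/2$. We try this repair on all $k$-uniform profiles and return one of cost at most $B$.

**Part 2.** Entrywise norms decrease with $p$, so it suffices to treat $p=2r$ and $B=1/20$. Take a game from Fact 2. Add $r-2$ players, each with one action and zero payoff. Write $U_t$ for the payoffs of this base game.

Let $G=\mathbb F_2^{\lceil2\log_2n\rceil}$ and $K=|G|\ge n^2$, and put $\chi_\omega(b)=(-1)^{\langle\omega,b\rangle}$. In the new game, player $t$ chooses a base action $i_t$, a location $b_t\in G$, a nonzero $\omega_t\in G$, and a sign $s_t$. With indices taken modulo $r$, his payoff is
$$\frac{U_t+H_t-H_{t-1}+2}{5},\qquad\text{where }H_t=s_t\,\chi_{\omega_t}(b_{t+1}).$$
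This game has polynomial size and payoffs in $[0,1]$.

Let $x$ be the equilibrium in any Nash design of cost $B$. Let $z_t$ be the distribution of $b_t$, and put $\zeta_t=\|z_t\|_2\ge K^{-1/2}$ and $Z=\sum_t\zeta_t$. Merging nonnegative coordinates cannot decrease the $q$-norm. Together with interpolation, this gives
$$\|x_t\|_q\le\|z_t\|_q\le\|z_t\|_1^{1-2/p}\|z_t\|_2^{2/p}=\zeta_t^{1/r}.$$
The same bound holds for any deviation of player $t$ under which the distribution of $b_t$ has Euclidean norm at most $\zeta_t$.

Both before and after such a deviation, Hölder's inequality and the AM–GM inequality give
$$|\mathbb E\,\Delta_t|\le B\prod_{t'}\zeta_{t'}^{1/r}\le BZ/r.$$
Since $x$ is an equilibrium, the deviation increases $\mathbb E[U_t+H_t-H_{t-1}]$ by at most
$$5\cdot2BZ/r=Z/(2r).\tag{5}$$

We apply (5) twice. First, let player $t$ keep the distribution of $i_t$, draw $b_t$ uniformly, and choose $(\omega_t,s_t)$ to maximize $\mathbb E H_t$. Then $\mathbb E U_t$ is unchanged and $\mathbb E H_{t-1}$ becomes 0. Let $u$ be the uniform distribution on $G$. By Parseval's identity, the new value of $\mathbb E H_t$ is
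$$\max_{\omega\ne0}|\langle\chi_\omega,z_{t+1}\rangle|\ge\|z_{t+1}-u\|_2\ge\zeta_{t+1}-K^{-1/2}.$$
Hence
$$\zeta_{t+1}-K^{-1/2}-\mathbb E_x[H_t-H_{t-1}]\le Z/(2r).$$
When we sum over $t$, the expectations cancel. This leaves $Z\le2rK^{-1/2}$.

Second, let player $t$ keep the distribution of $(b_t,\omega_t,s_t)$ and replace $i_t$ by a best response in the base game. Only the term $\mathbb E U_t$ changes. By (5), it increases by at most $K^{-1/2}\le1/n$. The distributions of $i_1$ and $i_2$ therefore solve the problem in Fact 2. ∎

Theorem 4 locates the threshold exactly, but it leaves two questions open. We do not know whether the exponent in Part 1 is optimal, or how far the constant $1/20$ can be raised.

## A Full Proofs

### Proof of Theorem 1

Let $(x^*,\Delta^*,j)$ be optimal for budget $B$. The entries of $F+\Delta^*$ lie in $[-1,2]$. Put $\varepsilon=3\sqrt{\ln(4N+4)/(2k)}$. The choice of $k$ gives $2\varepsilon k^{1/p}\le\gamma/4$.

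Let $x$ be the empirical distribution of $k$ independent samples from $x^*$. Apply Hoeffding's inequality to the $n$ columns of $F+\Delta^*$ and to column $j$ of $A$. With probability at least $1/2$, all $n+1$ expected payoffs under $x$ are within $\varepsilon$ of those under $x^*$. Fix such an $x$. Then $(A^\top x)_j\ge\mathrm{OPT}_p(B)-\gamma$.

Add $2\varepsilon$ to column $j$ of $\Delta^*$ on the support of $x$. This makes $j$ a best response to $x$ and costs at most $\gamma/4$ more. By Lemma 1, the resulting shift $d^\circ$ satisfies
$$\|d^\circ\|_p\le(B+\gamma/4)\|x\|_q.$$
As in Theorem 1 of [Shi et al., 2018], we may assume $d^\circ_j\ge0$ and $d^\circ_{j'}\le0$ for $j'\ne j$. Indeed, setting a coordinate of the wrong sign to zero keeps $j$ a best response and reduces the norm.

Consider the run for $x$, $j$ and the value $a\in(d^\circ_j,d^\circ_j+\xi]$. Write $v=F^\top x$. Whenever the response is some $j'\ne j$,
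$$v_{j'}+d_{j'}\ge v_j+a>v_j+d^\circ_j\ge v_{j'}+d^\circ_{j'}.$$
So a coordinate is lowered only while it exceeds $d^\circ_{j'}$. Throughout the run, each coordinate of $d$ therefore exceeds the corresponding coordinate of $d^\circ$ in absolute value by at most $\xi$. Since $\|x\|_q\ge1/k$,
$$\|d\|_p\le\|d^\circ\|_p+n\xi\le(B+\gamma/2)\|x\|_q.$$
The loop condition never fails in this run.

Every run ends within $O(n/\xi)$ steps, because the loop condition bounds each coordinate by 2. This run must therefore end by recording a design with strategy $x$ and response $j$.

There are at most $m^k$ strategies to enumerate, which gives the time bound. The loop threshold lies $\gamma/4$ above what the successful run needs and $\gamma/4$ below the permitted cost. Hence it suffices to compute norms approximately, and to use in Lemma 1 a rational $y$ with $y^\top x=1$ and nearly minimal norm. ∎

### Proof of Lemma 2

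Identify the $D$ coordinates with distinct elements of $\mathbb F_2^{\lceil\log_2D\rceil}$. This group has fewer than $2D$ characters $\chi_\omega$. By Parseval's identity, the average of $\langle\chi_\omega,v\rangle^2$ over $\omega$ is $\|v\|_2^2$. So for any set $J$ of coordinates, some signed character has inner product at least $\|v_J\|_2$ with the restriction $v_J$.

Let $S_D$ consist of all vectors obtained by cutting $[D]$ into at most $L$ intervals and using one signed character on each. There are at most $D^{L-1}(4D)^L$ such vectors. For every such partition,
$$\max_{s\in S_D}\langle s,v\rangle\ge\sum_J\|v_J\|_2.$$

Let $T=\mathrm{tail}(v)$, and assume $T>0$. It suffices to find $L$ intervals, each of norm at least $T/\sqrt{2L}$.

If each of the $L$ largest coordinates has absolute value at least $T/\sqrt{2L}$, put them in distinct intervals.

Otherwise, every coordinate counted in the tail has square below $T^2/(2L)$. Sweep from left to right, closing an interval as soon as its tail coordinates have squared sum at least $T^2/(2L)$. Each closed interval uses less than $T^2/L$ of the total $T^2$. Thus we can close $L$ intervals, and we extend the last one to the end. ∎

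### Proof of Lemma 3

Write $g=g(x)$, and let $d$ be the shift. By Lemma 1, $\|d\|_p\le(1-\kappa)\beta\|x\|_q$. One of the $R$ copies of a maximizing test is shifted by at most $R^{-1/p}\|d\|_p\le\kappa\|d\|_p$ in absolute value. The decoy is shifted by at most $\|d\|_p$. Since the decoy is a best response,
$$h+g\le(1+\kappa)\|d\|_p\le\beta\|x\|_q.\tag{6}$$

**(a)** Let $I$ consist of the $L$ blocks with largest $|w_i|$. By the first family of tests in (2), the part of $x$ on these blocks has $q$-norm at most
$$\sum_{i\in I}z_i\le\frac Lk+\frac h{1-2\kappa}.$$

On each other block, $x$ equals $\mu_i/k+w_i\mu_i$, and $\|\mu_i\|_q\le1$. So the remaining part of $x$ has $q$-norm at most
$$k^{-1/p}\nu+\Big(\sum_{i\notin I}|w_i|^q\Big)^{1/q}\le k^{-1/p}\nu+k^\sigma\,\mathrm{tail}(w).$$
Here we used $1/q-1/2=1/2-1/p$.

Lemma 2, the second family of tests in (2), and (1) give
$$\beta k^\sigma\,\mathrm{tail}(w)\le\beta k^\sigma\sqrt{2/L}\;\frac h\kappa\le\frac{\sqrt2\,\lambda h}\kappa\le\kappa h.$$
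We also have $\beta\le(1-2\kappa)^2$ and $L/k\le\lambda k^{-1/p}$. Substituting into (6),
$$h+g\le\beta k^{-1/p}(\lambda+\nu)+(1-2\kappa)h+\kappa h,$$
which is (a).

**(b)** Part (a) gives $h\le2\beta k^{-1/p}/\kappa$. By Lemma 2, (1), and the inequality $1/p+\sigma\ge1/2$,
$$\mathrm{tail}(v)\le\sqrt{2/L}\;\frac h\kappa\le\frac{2\sqrt2\,\lambda}{\kappa^2}\,k^{-1/p-\sigma}\le\frac{2\sqrt2\,\lambda}{\kappa^2\sqrt k}.$$
Apart from the $L\le\lambda k$ largest coordinates, at most $\mathrm{tail}(v)^2k^2/\tau^2$ coordinates can exceed $\tau/k$ in absolute value. This is (b). ∎

### Proof of Lemma 4

Apply Fact 1 with soundness $\delta/2$, and let $M=|U|$. Taking disjoint copies of the instance if necessary, assume $M\ge\ell$.

Form two copies of $U$. For every ordered pair of edges $(u,v),(u',v)$, join the first copy of $u$ to the second copy of $u'$. The new edge requires the two labels to map to the same label of $v$. This multigraph is regular, and a satisfying labeling of the original instance satisfies all its edges.

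Conversely, suppose a labeling of the two copies satisfies a fraction $\eta$ of the new edges. Label $U$ as in the first copy. For each $v$, choose a random incident edge $(u',v)$, and give $v$ the image of the label of the second copy of $u'$. By bi-regularity, this satisfies a fraction $\eta$ of the original edges in expectation. Hence the new value is at most $\delta/2$ for an unsatisfiable formula.

Add fewer than $b$ vertices to each side, so that its size is divisible by $b$. Join the added vertices in pairs by parallel edges that are always satisfied, preserving regularity. This raises the value by at most $b/M\le\delta/2$.

Finally, merge the vertices of each side in groups of $b$, and label each group by a $b$-tuple. Keep every edge, letting it read the relevant entries of the two tuples. Regularity and the value are preserved. ∎

### Proof of Proposition 2

Choose $\alpha\in(0,1)$ with $\alpha+\alpha^{q-1}\le(\rho/2)^q$. Then choose a rational $0<\lambda\le\min\{\kappa^2/2,\rho/2\}$ with
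$$\lambda+\frac{128\lambda^2}{\kappa^4\alpha^2}\le\frac\alpha8,$$
and set $\delta=\alpha^3/6$.

**Completeness.** Let $(a_i)$ satisfy every edge, and let $x$ be uniform on the actions $(i,a_i)$. Then $w=0$ and every $v^{\mathcal M}=0$, so all tests vanish. Shifting the decoy by $g$ makes it a best response. By Lemma 1, this costs $gk^{1/p}\le2\rho\beta$.

**Soundness.** Suppose $\mathrm{OPT}_p((1-\kappa)\beta)>0$. Then the decoy is a best response in some design of that cost, and Lemma 3 applies. Part (a) gives $\rho\le\lambda+\nu$, so $\nu\ge\rho/2$.

Call block $i$ *heavy* if $\|\mu_i\|_\infty\ge\alpha$. Since $\|\mu_i\|_q^q\le\|\mu_i\|_\infty^{q-1}$, the fraction of heavy blocks is at least
$$\nu^q-\alpha^{q-1}\ge\alpha.$$

Fix a matching $\mathcal M$. At least $\alpha k/2$ of its edges have a heavy endpoint. The tests (2) and (3) allow us to apply Lemma 3(b), with $\tau=\alpha/4$, to both $w$ and $v^{\mathcal M}$. Each vector has at most $\alpha k/8$ coordinates exceeding $\alpha/(4k)$ in absolute value, and each coordinate belongs to one edge of $\mathcal M$. So at least $\alpha k/4$ edges have a heavy endpoint and no such coordinate.

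Let $e=\{i,i'\}$ be one of these edges, with $\mu_i(a)\ge\alpha$, and put $c=\pi_{e,i}(a)$. We have $z_i\ge3/(4k)$ and $z_{i'}\le5/(4k)$. Block $i$ puts mass at least $3\alpha/(4k)$ on labels with image $c$. Since $|v^{\mathcal M}_{e,c}|\le\alpha/(4k)$, block $i'$ puts mass at least $\alpha/(2k)$ on its labels with image $c$. Thus $\mu_{i'}$ gives these labels probability at least $2\alpha/5$.

Now draw the label of each vertex $i$ independently from $\mu_i$. Each edge just considered is satisfied with probability at least $2\alpha^2/5$. These edges form at least a fraction $\alpha/2$ of every matching. The value of the system is therefore at least $\alpha^3/5>\delta$. ∎

### Proof of Theorem 3

For $p\le2$, a manipulation of $L^p$ cost at most $B'$ also has $L^2$ cost at most $B'$. So we may assume $p\ge2$.

Choose $\kappa$ with $(1-\kappa)(1-4\kappa)\ge B'$, and put $\beta=1-4\kappa$. Choose $\lambda\le\kappa^2/2$ with $\lambda+32\lambda^2/\kappa^4\le1/4$. For large $k$, set
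$$L=\lceil\lambda^{-2}k^{1-2/p}\rceil,\qquad|\Sigma|=2^{4L}.$$
The pair $(k,L)$ is admissible. Use only the tests (2). Draw $a^*\in\Sigma^k$ uniformly at random, and let
$$g(x)=2\kappa\sum_i\sum_{a\ne a^*_i}x_{i,a}.$$
The uniform strategy on the actions $(i,a^*_i)$ makes $g$ and all tests vanish. Hence $\mathrm{OPT}_p(0)=1$. The attacker plays the decoy whenever it is a best response, and otherwise plays the first best test action. This breaks ties in the defender's favor.

Call a pair $(x,\Delta)$ of cost at most $B'$ a *hit* if the decoy is a best response to it. Consider a hit. By Lemma 3(a), the total mass on labels other than the hidden ones is at most $k^{-1/p}/\kappa$. By Lemma 3(b) with $\tau=1/2$, at least $3k/4$ blocks have $z_i\ge1/(2k)$.

Each of these blocks with $\mu_i(a^*_i)\le1/2$ puts mass at least $1/(4k)$ on other labels. There are thus at most $4k^{1-1/p}/\kappa$ such blocks, which is at most $k/4$ for large $k$. So in at least $k/2$ blocks, the hidden label carries more than half of the block's mass.

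For a fixed $x$, each block has at most one label with this property. A fixed pair is therefore a hit with probability at most
$$2^k|\Sigma|^{-k/2}\le2^{-Lk}.$$

Fix the random choices of an algorithm that makes $Q$ queries. Simulate it, answering every query with the first best test action. The simulated queries and output are independent of $a^*$. Unless one of these $Q+1$ pairs is a hit, the true run coincides with the simulation and does not produce a design of positive value within the budget. Averaging over the algorithm's random choices gives
$$(Q+1)\,2^{-Lk}\ge1/2.$$

For $p=2$, $L$ is constant, so $m=\Theta(k)$ and $n=k^{O(1)}$. This proves Part 1.

For $p>2$, we have $k=\Theta(L^{p/(p-2)})$, and so $Lk=\Theta(L^{\phi(p)})$. Also $4L\le\log_2N=O(L\log L)$, which gives $L=\Omega(\log N/\log\log N)$. This proves Part 2. ∎
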